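# Matroids Determine Both Tails of an Optimal Perturbation: Lower Bounds for FTPL in Semi-Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Honda (2026) showed that Follow-the-Perturbed-Leader (FTPL) with Fréchet or Pareto perturbations of any shape $\alpha>1$ has $O(\sqrt{mdT})$ regret on every matroid of rank $m$ with $d$ base-arms. This is optimal for the hardest matroids. We ask when FTPL is optimal for the matroid it is actually given. We prove a lower bound for every perturbation density and every nonincreasing learning rate computed from the loss estimates. It leads to a necessary and sufficient condition for minimax optimality on all partition matroids. The condition forces a right tail $\Theta(z^{-2})$ and a left tail $e^{-\Theta(z^2)}$, so every Fréchet and Pareto distribution violates it. We determine the exact order of the factor that each of them loses under its best learning rate. It is $\sqrt{\log d}$ for Fréchet shape 2, polynomial in $d$ for every other Fréchet shape, and nearly $\sqrt d$ for every Pareto shape.

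## 1 Introduction

In a matroid semi-bandit problem (Kveton et al., 2014), a learner repeatedly selects a basis of a matroid and observes the losses of the base-arms in it. Partition matroids, which prescribe how many base-arms to take from each of several blocks, are among the simplest examples. Their difficulty already varies widely. Selecting one of $d$ arms has minimax regret of order $\sqrt{dT}$, whereas selecting all but one has minimax regret of order $\sqrt{T\log d}$.

FTPL suits these problems because it needs only the greedy algorithm. Chen and Honda (2026) proved that it has $O(\sqrt{mdT})$ adversarial regret on every matroid, with Fréchet or Pareto perturbations of any shape $\alpha>1$. Shape 2 also gives logarithmic stochastic regret. The adversarial guarantee makes no distinction among these distributions, and it depends on the matroid only through $m$ and $d$. Can it be improved to the minimax regret of the given matroid, and if so, for which perturbations?

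**Contribution of the Paper.** We characterize the perturbation densities for which this is possible on all partition matroids (Theorem 3.2). No smoothness, monotonicity or regular variation is assumed. Both tails turn out to be forced. In particular, the improvement is impossible for all the distributions of Chen and Honda, and we find how close each of them can get (Theorem 3.3).

The main step is a converse to the usual stability–penalty analysis (Theorem 3.1). The difficulty is that the loss estimates are random, unbounded and hidden from the adversary, and the learning rate may react to them. Our adversary uses a round with zero loss to sample the learner's action, and charges that action in the next round. This pulls the estimates together, while estimation noise pushes them apart. Balancing the two effects shows that the stability term is really paid.

### 1.1 Related Work

**Follow-the-Perturbed-Leader.** Abernethy et al. (2015) analyzed bandit FTPL through the hazard rate. Kim and Tewari (2019) conjectured that minimax optimality requires a Fréchet-type tail. Honda et al. (2023) proved that Fréchet shape 2 is optimal for multi-armed bandits. Lee et al. (2024) gave sufficient conditions covering every shape $\alpha>1$ and asked for necessary conditions. Later work treats two-sided perturbations (Lee et al., 2025), adaptive learning rates (Lee et al., 2026) and $m$-sets (Chen et al., 2026). Under full information, Cohen and Hazan (2015) proved upper and lower bounds for Gaussian perturbations. We know of no earlier necessary and sufficient condition on the perturbation in a bandit problem.

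**Combinatorial semi-bandits.** Zimmert et al. (2019) obtained the minimax rate for all $m$-set problems. Their regularizer treats probabilities near 0 and near 1 differently, as our two tails do. Three ideas in our constructions have precedents for exponential weights. Audibert et al. (2014) combined a component that punishes large learning rates with one that punishes small ones. Maiti et al. (2025) used one large block together with many blocks of size two. Dani and Hayes (2006) used an adaptive adversary to hold the selection probability of Exp3 near a threshold.

## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on the perturbation distribution, and $A\asymp B$ if both directions hold.

### 2.1 Partition Matroids & Their Minimax Regret

For $1\le m<k$, the bases of the uniform matroid $U_{m,k}$ are the $m$-subsets of $k$ base-arms. We always write $n=k-m$. A partition matroid is a direct sum $\mathcal M=\bigoplus_bU_{m_b,k_b}$ of *blocks*. Its action set $\mathcal A$ consists of the indicator vectors that select $m_b$ base-arms from each block $b$.

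In round $t$, the adversary chooses a loss vector $\ell_t$ with entries in $[0,1]$. As in Chen and Honda (2026), the choice may depend on past actions and losses. The learner selects $a_t\in\mathcal A$ and observes the selected coordinates. The pseudo-regret is
$$\mathcal R(T)=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\langle\ell_t,a_t-a\rangle,$$
and $\bar{\mathcal R}(T)$ is its supremum over adversaries. Define
$$V_{m,k}=\begin{cases}\sqrt{mk},&m\le k/2,\\ n\sqrt{\log(k/n)},&m>k/2,\end{cases}\qquad V(\mathcal M)=\sum_bV_{m_b,k_b}.$$

For large $T$, the minimax regret on $U_{m,k}$ is $V_{m,k}\sqrt T$ up to universal constants (Zimmert et al., 2019, Theorem 3). Running independent learners, or independent hard environments, on the blocks gives the minimax rate $V(\mathcal M)\sqrt T$. We use this fact only to interpret our results.

### 2.2 Follow-the-Perturbed-Leader

Let $\mathcal D$ be any distribution on $\mathbb R$ with a density $f$. Let $F$ be its distribution function and $\bar F=1-F$. The Fréchet distribution $\mathcal F_\alpha$ has $F(z)=e^{-z^{-\alpha}}$ for $z>0$. The Pareto distribution $\mathcal P_\alpha$ has $\bar F(z)=z^{-\alpha}$ for $z\ge1$.

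FTPL draws a fresh vector $r_t$ with i.i.d. entries from $\mathcal D$ and selects
$$a_t=\arg\max_{a\in\mathcal A}\langle a,r_t-\eta_t\hat L_t\rangle,\qquad \hat L_t=\sum_{s<t}\hat\ell_s .$$
The vector of selection probabilities is denoted by $w_t=\phi(\eta_t\hat L_t)$.

A learning rate is *admissible* if it is positive and nonincreasing, and $\eta_t$ is a function of $\hat\ell_1,\dots,\hat\ell_{t-1}$. These functions may depend on $\mathcal M$, $\mathcal D$ and $T$. Below, $\inf_\eta$ ranges over admissible rates.

### 2.3 Geometric Resampling

The loss estimate is $\hat\ell_{t,i}=\ell_{t,i}a_{t,i}M_{t,i}$, where $M_{t,i}$ counts fresh perturbations until $i$ is selected again (Neu and Bartók, 2016). It is geometric with mean $1/w_{t,i}$. Given the past, if $w_{t,i}>0$ then
$$\mathbb E[a_{t,i}M_{t,i}]=1,\qquad 1/w_{t,i}\le\mathbb E[a_{t,i}M_{t,i}^2]\le2/w_{t,i}.\tag{1}$$
If $w_{t,i}=0$, the estimate is zero.

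## 3 Main Results

Fix any basis $a^*$ of $U_{m,k}$, and let $Y$ be the $m$-th largest of $k-1$ independent draws from $\mathcal D$. Define
$$P_{m,k}=\mathbb E\max_a\langle a-a^*,r\rangle,\qquad \kappa_{m,k}=\mathbb Ef(Y),\qquad S_{m,k}=\frac{k^2}{m}\kappa_{m,k}.$$
These quantities lie in $(0,\infty]$. The *penalty coefficient* $P(\mathcal M)$ and the *stability coefficient* $S(\mathcal M)$ are the sums of $P_{m,k}$ and $S_{m,k}$ over the blocks.

**Theorem 3.1.** *For every density and every partition matroid,*
$$\liminf_{T\to\infty}\ \inf_\eta\frac{\bar{\mathcal R}(T)}{\sqrt T}\ge\frac1{46}\sqrt{P(\mathcal M)S(\mathcal M)}.$$
*For the learning rate $\eta_t=c/\sqrt t$,*
$$\liminf_{T\to\infty}\frac{\bar{\mathcal R}(T)}{\sqrt T}\ge\frac1{524}\Big(\frac{P(\mathcal M)}c+cS(\mathcal M)\Big).$$

The *price* of $\mathcal D$ on $\mathcal M$ is the factor lost against the minimax rate under the best tuning:
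$$\pi(\mathcal D,\mathcal M)=\liminf_{T\to\infty}\ \inf_\eta\frac{\bar{\mathcal R}(T)}{V(\mathcal M)\sqrt T}.$$
Let $\pi_d(\mathcal D)$ be its maximum over partition matroids with at most $d$ base-arms.

**Theorem 3.2.** *For any distribution $\mathcal D$ with a density, the following are equivalent.*

1. *The price $\pi_d(\mathcal D)$ is bounded in $d$.*
2. *With $\eta_t=1/\sqrt t$, we have $\limsup_T\bar{\mathcal R}(T)/\sqrt T\lesssim V(\mathcal M)$ on every partition matroid.*
3. *There is a constant $C$ such that*
$$\bar F(z)\le Cz^{-2}\quad\text{and}\quad F(-z)\le Ce^{-z^2/C}\qquad\text{for } z\ge1,\tag{2}$$
$$f\le C\,\bar F^{3/2}\,F\sqrt{\log(e/F)}\qquad\text{almost everywhere}.\tag{3}$$

*These conditions imply $\bar F(z)\asymp z^{-2}$ and $\log(1/F(-z))\asymp z^2$ as $z\to\infty$.*

Thus (2) and (3) are necessary for minimax optimality on all matroids. They can be met: take $f(z)$ proportional to $e^{-z^2}$ for $z\le0$ and to $(1+z)^{-3}$ for $z>0$. They fail for every distribution that is bounded below. The next theorem measures the failure.

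**Theorem 3.3.** *Let $\alpha>1$, $\beta=\min\{\alpha,2\}$ and $d\ge2$. Then*
$$\pi_d(\mathcal F_\alpha)\asymp\begin{cases}d^{\frac{2-\alpha}{4\alpha}}(\log d)^{\frac{\alpha+2}{4\alpha}},&\alpha\le2,\\[2pt] d^{\frac{\alpha-2}{4\alpha}},&\alpha>2,\end{cases}\qquad\quad \pi_d(\mathcal P_\alpha)\asymp\frac{\sqrt d}{(\log d)^{\frac{\beta-1}{2\beta}}}.$$

With the best-of-both-worlds tuning of Chen and Honda, $\alpha=2$ and $\eta_t=1/\sqrt t$, the gaps are larger. Consider $U_{d-1,d}$, whose bases are the spanning trees of a $d$-cycle. Theorem 3.1 and Lemmas 4.4 and 4.5 below give worst-case regret of order $d\sqrt T$ for $\mathcal P_2$ and $\sqrt{T\log^3d}$ for $\mathcal F_2$. The minimax rate is $\sqrt{T\log d}$.

Theorem 3.1 uses an adaptive adversary. For $\alpha\ne2$, a polynomial gap appears even when the loss vector never changes.

**Theorem 3.4.** *Let $\mathcal D\in\{\mathcal F_\alpha,\mathcal P_\alpha\}$ with $\alpha>1$. Let $\mathcal M$ consist of $U_{1,k}$ and $\lceil\sqrt k\rceil$ copies of $U_{1,2}$. For every $c>0$ and all large $T$, there is a constant loss sequence on which FTPL with $\eta_t=c/\sqrt t$ has*
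$$\mathcal R(T)\gtrsim k^{\frac{|\alpha-2|}{4\alpha}}\,V(\mathcal M)\sqrt T.$$

The proofs are given in Appendices C–E.

## 4 Regret Analysis

We restrict all vectors to one block $U_{m,k}$. Let $Y_i(\lambda)$ be the $m$-th largest of $\{r_j+\lambda_i-\lambda_j\}_{j\ne i}$, so that
$$\phi_i(\lambda)=\mathbb E\bar F(Y_i(\lambda)).\tag{4}$$
For any set $E$, the sum $\sum_{i\in E}\phi_i(\lambda)$ is nonincreasing in the coordinates in $E$ and nondecreasing in the others. This is immediate for top-$m$ selection, and we refer to it as *monotonicity*.

Write $\operatorname{osc}x=\max_ix_i-\min_ix_i$. Let $\Pi$ be the orthogonal projection onto vectors with sum zero, and put
$$[x,y]=\langle\Pi x,\Pi y\rangle=\frac1k\sum_{i<j}(x_i-x_j)(y_i-y_j).$$

**Lemma 4.1.** *If $\lambda_i\le\lambda_j$, then $\phi_i(\lambda)\ge\phi_j(\lambda)$. Moreover, let $0<\kappa<\kappa_{m,k}$. For all sufficiently small $\varepsilon>0$:*

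*(a) if $\operatorname{osc}\lambda\le\varepsilon$, then $\phi_i(\lambda)\ge m/(2k)$ and $|\phi_i(\lambda)-\phi_j(\lambda)|\ge\kappa|\lambda_i-\lambda_j|$ for all $i,j$;*

*(b) for every $\lambda$, $\operatorname{osc}\phi(\lambda)\ge\kappa k^{-2}\min\{\varepsilon,\operatorname{osc}\lambda\}$.*

### 4.1 Regret Decomposition

Fix such $\kappa$ and $\varepsilon$, fix $\theta>0$, and let $\bar\eta=\theta/\sqrt T$. In the lower bound, $O(\cdot)$ may depend on these parameters and on $\mathcal D$ and $\mathcal M$. It does not depend on $T$ or on the learning rate.

The adversary draws a uniformly random basis $a^*$ and independent vectors $\xi_1,\xi_2,\dots$ of fair bits. We bound the expected regret against $a^*$. Some realization of these draws then gives a deterministic adversary with at least that pseudo-regret. For an integer $K\le T/4$ chosen later, the losses are as follows.

- **First phase, $t<2K$.** Rounds come in pairs indexed by $\tau$, with $\ell_{2\tau-1}=0$ and $\ell_{2\tau}=(a_{2\tau-1}+\xi_\tau)/2$.
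- **Second phase, $t\ge2K$.** The loss is $\ell_t=\mathbf 1-a^*$.

Since $\hat\ell_{2\tau-1}=0$, we have $\hat L_{2\tau}=\hat L_{2\tau-1}$, and $\eta_{2\tau}$ is determined before pair $\tau$ begins. The two actions of the pair are therefore conditionally independent. The expected regret of a pair in the first phase is $\mathbb Eg_\tau/2$, where
$$g_\tau=[w_{2\tau-1},w_{2\tau}].$$
By Lemma 4.1, both vectors are ordered oppositely to $\hat L_{2\tau}$, so every term of this sum is nonnegative. Keeping only the term of the two extreme coordinates gives
$$g_\tau\ge\kappa^2k^{-5}\min\{\varepsilon,\operatorname{osc}(\eta_{2\tau}\hat L_{2\tau})\}^2.\tag{5}$$

Call pair $\tau$ *calm* in the block if $\operatorname{osc}(\eta_{2\tau}\hat L_{2\tau})\le\varepsilon$, and *fast* if $\eta_{2\tau}\ge\bar\eta$. The second phase has nonnegative regret, and it punishes a small learning rate. Define the nonincreasing function
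$$\rho(s)=\sum_{i:a_i^*=0}\phi_i\big(s(\mathbf 1-a^*)\big),\qquad s\ge0.$$

**Lemma 4.2 (penalty term).** *We have $\int_0^\infty\rho=P_{m,k}$. If pair $K$ is calm and not fast, the conditional expected regret of the second phase is at least $\frac1{4\bar\eta}\int_\varepsilon^{\bar\eta T}\rho(s)\,ds$.*

### 4.2 Stability of Base-Arm Selection Probability

The first phase punishes a large learning rate.

**Lemma 4.3 (stability term).** *If $\sum_{\tau<K}\mathbb Eg_\tau=O(\sqrt T)$, then*
$$\sum_{\tau<K}\mathbb Eg_\tau\ge\frac{\kappa k^2}{32m}\,\bar\eta\,(K-1)\,\mathbb P[K\text{ is fast}]-O(T^{5/12}).$$

The next lemma supplies matching upper bounds. It allows irregular densities, which Theorem 3.2 requires.

**Lemma 4.4.** *Let $\alpha>1$. Suppose that $\bar F(z)\lesssim z^{-\alpha}$ and $F(-z)\lesssim z^{-2\alpha}$ for $z\ge1$. Suppose also that $f\lesssim\bar F^{1+1/\alpha}$ and $f\le\psi(F)$ almost everywhere, where $\psi:[0,1]\to[0,\infty)$ is continuous, concave and nondecreasing. Put*
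$$S^+_{m,k}=\begin{cases}m^{1/\alpha}k^{1-1/\alpha},&m\le k/2,\\ n+k\psi(n/k),&m>k/2,\end{cases}$$
*and let $S^+(\mathcal M)$ be the sum over blocks. Then, for $\eta_t=c/\sqrt t$,*
$$\limsup_{T\to\infty}\bar{\mathcal R}(T)/\sqrt T\lesssim P(\mathcal M)/c+cS^+(\mathcal M).$$

**Lemma 4.5.** *Both $\mathcal F_\alpha$ and $\mathcal P_\alpha$ satisfy the hypotheses of Lemma 4.4 with $S_{m,k}\gtrsim S^+_{m,k}$. The coefficients have the following orders.*

| Block | $P_{m,k}$ | $S^+_{m,k}$ for $\mathcal F_\alpha$ | $S^+_{m,k}$ for $\mathcal P_\alpha$ |
|---|---|---|---|
| $m\le k/2$ | $m^{1-1/\alpha}k^{1/\alpha}$ | $m^{1/\alpha}k^{1-1/\alpha}$ | $m^{1/\alpha}k^{1-1/\alpha}$ |
| $m>k/2$ | $n$ | $n\log^{1+1/\alpha}(k/n)$ | $k$ |

### 4.3 Outline for the Characterization

On a single block, the learning rate can trade $P$ against $S$, so only their product matters. This is why all shapes look alike in multi-armed bandits. Adding about $V_{m,k}$ copies of $U_{1,2}$ removes that freedom without changing the order of the minimax regret. An optimal distribution must therefore satisfy $P_{m,k}\lesssim V_{m,k}$ and $S_{m,k}\lesssim V_{m,k}$ separately.

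The first inequality, for $m=1$ and $m=k-1$, gives (2). The second, as $k\to\infty$, gives (3), which prevents either tail from decaying faster.

## 5 Conclusion

Minimax optimality on every matroid forces an inverse-square right tail and a Gaussian left tail. The adversarial guarantee of Chen and Honda (2026) therefore cannot be made optimal for each matroid by a sharper analysis or by any admissible learning rate.

Our results concern large $T$ for a fixed matroid, with one learning rate shared by all base-arms. We have proved sufficiency of (2) and (3) only for partition matroids. We do not know whether the pointwise condition (3) remains necessary against oblivious adversaries.

## Appendix A. Structural Properties of Base-Arm Selection

**Proof of Lemma 4.1.** Let $\lambda_i\le\lambda_j$, and obtain $\lambda'$ by lowering $\lambda_j$ to $\lambda_i$. Monotonicity and symmetry give $\phi_i(\lambda)\ge\phi_i(\lambda')=\phi_j(\lambda')$. By (4),
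$$\phi_i(\lambda)-\phi_j(\lambda)\ge\phi_j(\lambda')-\phi_j(\lambda)=\int_0^{\lambda_j-\lambda_i}\mathbb Ef(Y_j(\lambda)-s)\,ds\ge0.$$

(a) If $\operatorname{osc}\lambda\le\varepsilon$, then $Y_j(\lambda)-s$ is the $m$-th largest of $k-1$ perturbations, each shifted by at most $\varepsilon$. Translation is continuous in $L^1$. Hence the law of this variable tends to that of $Y$ in total variation as $\varepsilon\to0$, uniformly over the shifts.

Choose $H<\infty$ with $\mathbb E\min\{f(Y),H\}>\kappa$. For small $\varepsilon$, it follows that the integrand is at least $\kappa$. The same convergence shows that $\phi_i(\lambda)$ is close to $\phi_i(0)=m/k$.

(b) By (a), we may assume $\operatorname{osc}\lambda>\varepsilon$. Let $\lambda^0=\varepsilon\lambda/\operatorname{osc}\lambda$. Adding the optimality inequalities for the actions selected at $\lambda$ and at $\lambda^0$ gives $\langle\phi(\lambda)-\phi(\lambda^0),\lambda-\lambda^0\rangle\le0$. The vector $\lambda-\lambda^0$ is a positive multiple of $\lambda^0$, and both probability vectors sum to $m$. Therefore
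$$k\varepsilon\operatorname{osc}\phi(\lambda)\ge-[\phi(\lambda),\lambda^0]\ge-[\phi(\lambda^0),\lambda^0]\ge\kappa\varepsilon^2/k,$$
where the last step applies (a) to the extreme coordinates of $\lambda^0$. ∎

## Appendix B. Analysis of the Penalty Term

**Proof of Lemma 4.2.** For fixed $r$, the function $s\mapsto\max_a\langle a-a^*,r-s(\mathbf 1-a^*)\rangle$ is piecewise linear and vanishes for large $s$. Its slope is minus the number of selected base-arms outside $a^*$. Integrating and taking expectations gives $\int_0^\infty\rho=P_{m,k}$.

For any $\lambda$ and $s\ge0$, let
$$E=\{i:a_i^*=0,\ \lambda_i\le s+\min\nolimits_{j:a_j^*=1}\lambda_j\}.$$
Shift $\lambda$ so that this minimum is zero. Moving $\lambda$ to $s(\mathbf 1-a^*)$ raises the coordinates in $E$ and lowers all the others. Monotonicity and symmetry give
$$\sum_{i:a_i^*=0}\phi_i(\lambda)\ge\sum_{i\in E}\phi_i(\lambda)\ge\frac{|E|}{n}\rho(s).\tag{6}$$

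Now suppose that pair $K$ is calm and not fast. Consider round $2K+j$, where $0\le j\le T/2$. The estimates of the base-arms in $a^*$ have not changed since round $2K$. Each other estimate has increased by a nonnegative amount of mean at most $j$. By Markov's inequality, this amount is at most $2j$ with probability at least $1/2$.

The learning rate is nonincreasing, so for $s=\varepsilon+2\bar\eta j$ we have $\mathbb E|E|\ge n/2$. By (6), the round has expected regret at least $\rho(\varepsilon+2\bar\eta j)/2$. Summing over $j$ and comparing with the integral proves the lemma. ∎

## Appendix C. Analysis of the Stability Term

### C.1 Proof of Lemma 4.3

Let $X=X_\tau=\Pi\hat L_{2\tau}$ and $Z=\Pi\hat\ell_{2\tau}$, so that $X_{\tau+1}=X+Z$. Write $\mathbb E_\tau$ for the expectation given the history before pair $\tau$. With $B=T^{1/3}$, define
$$h(x)=B^2\big(1-e^{-\|x\|^2/B^2}\big).$$
Then $0\le h\le B^2$, and $\nabla h(x)=2xe^{-\|x\|^2/B^2}$ has norm at most $B$. Also $\nabla^2h(0)=2I$, and the third derivatives are $O(1/B)$. Taylor's theorem gives
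$$h(X+Z)-h(X)\ge\langle\nabla h(X),Z\rangle+\|Z\|^2-O\big(\|Z\|^2(\|X\|+\|Z\|)/B\big).\tag{7}$$
We estimate the three terms for a pair that is both calm and fast.

*Drift.* All coordinates of $w_{2\tau}$ are positive, so $\mathbb E_\tau Z=\Pi w_{2\tau-1}/2$. Applying Lemma 4.1(a) to $w_{2\tau}$ in each term of $g_\tau$ gives
$$g_\tau\ge-\kappa\eta_{2\tau}[X,w_{2\tau-1}]\ge0.$$
Hence $\mathbb E_\tau\langle\nabla h(X),Z\rangle\ge-g_\tau/(\kappa\bar\eta)$.

*Variance.* The bits $\xi_\tau$ are independent of the two actions and of the resampling counts. Each $\xi_{\tau,i}/2$ has variance $1/16$, and $\Pi_{ii}\ge1/2$. Conditioning on everything in the pair except these bits and using (1), we get
$$\mathbb E_\tau\|Z\|^2\ge\frac1{32}\sum_i\mathbb E_\tau[a_{2\tau,i}M_{2\tau,i}^2]\ge\frac1{32}\sum_i\frac1{w_{2\tau,i}}\ge\frac{k^2}{32m}.$$

*Remainder.* Since $w_{2\tau,i}\ge m/(2k)$, we have $\mathbb E_\tau\|Z\|^3=O(1)$. By (5) and $\eta_{2\tau}\ge\bar\eta$, we have $\|X\|=O(\sqrt{Tg_\tau})$.

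For such a pair, (7) becomes
$$\mathbb E_\tau[h(X_{\tau+1})-h(X_\tau)]\ge\frac{k^2}{32m}-\frac{g_\tau}{\kappa\bar\eta}-O\big(T^{1/6}\sqrt{g_\tau}+T^{-1/3}\big).\tag{8}$$
For a pair that is not calm, the left side is at least $-B\,\mathbb E_\tau\|Z\|\ge-Bk$. By (5) and the hypothesis, the expected number of such pairs is $O(\sqrt T)$. The hypothesis and the Cauchy–Schwarz inequality also give $\sum_{\tau<K}\mathbb E\sqrt{g_\tau}=O(T^{3/4})$.

The fast pairs form an initial segment, and whether a pair is fast is known before it begins. Summing over the fast pairs $\tau<K$ therefore telescopes to
$$B^2\ge\frac{k^2}{32m}(K-1)\,\mathbb P[K\text{ is fast}]-\frac1{\kappa\bar\eta}\sum_{\tau<K}\mathbb Eg_\tau-O(T^{11/12}).$$
Multiplying by $\kappa\bar\eta$ proves the lemma. ∎

### C.2 Proof of Theorem 3.1

Choose finite positive numbers $P'<P(\mathcal M)$ and $\kappa_b<\kappa_{m_b,k_b}$, and let $S'=\sum_b\kappa_bk_b^2/m_b$. Choose $\varepsilon$ so that Lemma 4.1 applies in every block and $\sum_b\int_\varepsilon^{1/\varepsilon}\rho_b\ge P'$. Fix $\theta$, a large $T$ and an admissible learning rate.

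Consider running the first phase for $\lfloor T/4\rfloor$ pairs. If its expected regret exceeds $(\theta S'+P'/\theta)\sqrt T$, follow it with zero losses. Then (9) below holds for every $p\in[0,1]$.

Otherwise $\sum_\tau\mathbb Eg_\tau=O(\sqrt T)$ in every block. By (5), some integer $K\in[T/8+1,T/4]$ is calm in all blocks with probability $1-O(T^{-1/2})$. Start the second phase at round $2K$, and let $p=\mathbb P[K\text{ is fast}]$. Summing Lemmas 4.2 and 4.3 over the blocks gives
$$\frac{\bar{\mathcal R}(T)}{\sqrt T}\ge p\,\frac{\theta S'}{512}+(1-p)\,\frac{P'}{4\theta}-o(1),\tag{9}$$
uniformly over admissible learning rates.

For $\theta=\sqrt{128P'/S'}$, both fractions equal $\sqrt{P'S'/2048}\ge\sqrt{P'S'}/46$. Letting $P'\uparrow P(\mathcal M)$ and $S'\uparrow S(\mathcal M)$ proves the first claim.

For $\eta_t=c/\sqrt t$, the choice $\theta=c$ gives $p=1$, and $\theta=3c$ gives $p=0$. The larger of $cS'/512$ and $P'/(12c)$ is at least $(P'/c+cS')/524$. This proves the second claim. ∎

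### C.3 Proof of Lemma 4.4

The learning rate is deterministic, so we can bound each block separately and add the results. Since $f\lesssim\bar F^{1+1/\alpha}$, the function $\bar F^{-1/\alpha}$ is Lipschitz where it is finite, and hence it is finite everywhere. Thus
$$\bar F(z)\asymp\max\{1,z\}^{-\alpha}.\tag{10}$$
In particular, the loss estimates are unbiased.

We start with the standard potential argument (Abernethy et al., 2015). For a comparator $a^*$, let
$$\Psi_t(L)=\mathbb E\max_a\langle a-a^*,r/\eta_t-L\rangle\ge0.$$
This function is convex, with gradient $a^*-\phi(\eta_tL)$. Also $\Psi_1(0)=P_{m,k}/\eta_1$ and $\Psi_{t+1}-\Psi_t\le(1/\eta_{t+1}-1/\eta_t)P_{m,k}$. Telescoping gives
$$\mathbb E\Psi_{T+1}(\hat L_{T+1})+\mathbb E\sum_{t\le T}\langle\ell_t,a_t-a^*\rangle\le\frac{P_{m,k}}{\eta_{T+1}}+\sum_{t\le T}\mathbb E\langle\hat\ell_t,w_t-\phi(\eta_t\hat L_{t+1})\rangle.\tag{11}$$

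Condition on the past, and write $\lambda=\eta_t\hat L_t$, $Y_i=Y_i(\lambda)$ and $W_i=\bar F(Y_i)$. By monotonicity and (4),
$$\hat\ell_{t,i}\big(w_{t,i}-\phi_i(\eta_t\hat L_{t+1})\big)\le\hat\ell_{t,i}\int_0^{\eta_t\hat\ell_{t,i}}\mathbb Ef(Y_i+s)\,ds.\tag{12}$$
Let $\sigma_i$ be the conditional expectation of the right side. By (1),
$$\sigma_i\lesssim\eta_t\,\mathbb EW_i^{1+1/\alpha}/\mathbb EW_i\le\eta_t.\tag{13}$$

**Case $m\le k/2$.** Sort the base-arms by increasing $\lambda$, and suppose that $l\ge1$ of them precede $i$. We claim that
$$\mathbb P[W_i>v]\lesssim l\sqrt m\,e^{-lv/8}\,\mathbb EW_i\qquad\text{for }4m/l\le v<1.\tag{14}$$

Label the preceding base-arms $1,\dots,l$, so that $\delta_j=\lambda_i-\lambda_j$ satisfies $\delta_1\ge\dots\ge\delta_l\ge0$. Choose $y<z$ with $\bar F(y)=v$ and $\bar F(z)=1/(2l)$. By (10), $z\le C_1l^{1/\alpha}$ for a constant $C_1\ge1$.

Condition on the perturbations of the base-arms that follow $i$. Suppose that $m-m'$ of these satisfy $r_j+\lambda_i-\lambda_j\ge y$. The event $W_i>v$ implies $Y_i<y$, which is impossible if $m'\le0$. Assume $m'\ge1$, and put $\delta=\delta_{m'}$. Then $Y_i<y$ requires both of the following.

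- Fewer than $m\le lv/4$ of $r_1,\dots,r_l$ reach $y$. By the Chernoff bound, this has probability at most $e^{-lv/4}$.
- Some $j\le m'$ has $r_j<y-\delta$. This has probability at most $mF(y-\delta)$.

Taking the geometric mean, the conditional probability of $W_i>v$ is at most $e^{-lv/8}\sqrt{mF(y-\delta)}$.

On the other hand, with probability at least $1/2$ all of $r_1,\dots,r_l$ are at most $z$. In that case at most $(m'-1)+(m-m')$ of the values defining $Y_i$ exceed $z+\delta$, so $Y_i\le z+\delta$. The conditional mean of $W_i$ is therefore at least $\bar F(z+\delta)/2\gtrsim1/(l+\delta^\alpha)$.

Finally, $(l+\delta^\alpha)\sqrt{F(y-\delta)}\lesssim l$. This is clear when $\delta\le2C_1l^{1/\alpha}$, and otherwise $F(y-\delta)\le F(-\delta/2)\lesssim\delta^{-2\alpha}$. Removing the conditioning proves (14).

Apply (14) at the levels $v_j=2^{j+2}m/l$ that are below 1, and use $W_i\le 1$ for the rest:
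$$\mathbb EW_i^{1+1/\alpha}\le v_0^{1/\alpha}\mathbb EW_i+\sum_{j\ge0}(2v_j)^{1+1/\alpha}\,\mathbb P[W_i>v_j]\lesssim\Big(\frac ml\Big)^{1/\alpha}\mathbb EW_i\Big(1+\sum_{j\ge0}4^jm^{3/2}e^{-2^jm/2}\Big).$$
The last series is bounded uniformly in $m$. We use this estimate in (13) for $l\ge1$, and the bound $\sigma_i\lesssim\eta_t$ for $l=0$. Summing gives
$$\sum_i\sigma_i\lesssim\eta_t\,m^{1/\alpha}k^{1-1/\alpha}.\tag{15}$$

**Case $m>k/2$.** Let $p_i=1-w_{t,i}=\mathbb EF(Y_i)$, so that $\sum_ip_i=n$. At most $2n$ base-arms have $p_i>1/2$. By (13), they contribute $\lesssim n\eta_t$ in total.

For the others, let $C_0$ be an upper bound on $f$. Jensen's inequality and concavity give
$$\mathbb Ef(Y_i+s)\le\psi(\min\{1,p_i+C_0s\})\le\psi(p_i)+\omega(s),\qquad\omega(s)=\psi(\min\{1,C_0s\})-\psi(0).$$
The function $\omega$ is bounded and nondecreasing, and $\omega(s)\to0$ as $s\to0$. The estimate $\hat\ell_{t,i}$ is stochastically dominated by a geometric variable of mean 2. By (1), (12) and dominated convergence, $\sigma_i\le4\eta_t\psi(p_i)+o(\eta_t)$ uniformly over histories. Concavity also gives $\sum_i\psi(p_i)\le k\psi(n/k)$.

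In both cases $\sum_i\sigma_i\lesssim\eta_t(S^+_{m,k}+o(1))$. Substituting into (11) completes the proof. ∎

## Appendix D. Optimal and Suboptimal Perturbations

Let $q(v)=\inf\{z:\bar F(z)\le v\}$ and $J(v)=f(q(v))$. For $r\sim\mathcal D$, the variable $\bar F(r)$ is uniform and $r=q(\bar F(r))$ almost surely. The $m$-th smallest of $k-1$ uniform variables has the $\mathrm{Beta}(m,n)$ distribution. Hence
$$\kappa_{m,k}=\mathbb E_{v\sim\mathrm{Beta}(m,n)}J(v)=(k-1)\int_0^1J(v)\,\mathbb P[\mathrm{Bin}(k-2,v)=m-1]\,dv.\tag{16}$$

If $\mathbb E|r|<\infty$, we can compare the $m$ largest perturbations with a level $z$, or the $n$ smallest with $-z$. This gives
$$P_{m,k}\le m(z-\mathbb Er)+k\,\mathbb E(r-z)_+,\qquad P_{m,k}\le n(z+\mathbb Er)+k\,\mathbb E(-r-z)_+.\tag{17}$$

### D.1 Proof of Theorem 3.2

**Statement 1 implies statement 3.** By Theorem 3.1, $P(\mathcal M)S(\mathcal M)\lesssim V(\mathcal M)^2$ for every partition matroid. Apply this to the direct sum of $U_{m,k}$ and $\lceil V_{m,k}\rceil$ copies of $U_{1,2}$. Since $V_{m,k}\ge1$, this matroid has $V(\mathcal M)\le4V_{m,k}$. Thus
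$$(P_{m,k}+V_{m,k}P_{1,2})(S_{m,k}+V_{m,k}S_{1,2})\lesssim V_{m,k}^2.$$
Both $P_{1,2}$ and $S_{1,2}$ are positive, so
$$P_{m,k}\lesssim V_{m,k}\quad\text{and}\quad S_{m,k}\lesssim V_{m,k}\qquad\text{for all }1\le m<k.\tag{18}$$

Finiteness of $P_{1,2}=\mathbb E(r_2-r_1)_+$ gives $\mathbb E|r|<\infty$. Now $P_{1,k}=\mathbb E\max_{i\le k}r_i-\mathbb Er$ and $P_{k-1,k}=\mathbb Er-\mathbb E\min_{i\le k}r_i$. By (18), there is a constant $C_2$ such that, for $k\ge3$,
$$\mathbb E\big(\max_{i\le k}r_i\big)_+\le C_2\sqrt k,\qquad\mathbb E\big({-\min_{i\le k}r_i}\big)_+\le C_2\sqrt{\log k}.$$
Markov's inequality gives $F(2C_2\sqrt k)^k\ge1/2$, and hence $\bar F(2C_2\sqrt k)\le1/k$. In the same way, $F(-2C_2\sqrt{\log k})\le1/k$. This proves (2).

Let $G(u)=u^{3/2}(1-u)\sqrt{\log(e/(1-u))}$. The second part of (18) gives $\kappa_{m,k}\lesssim G(m/k)$. Fix $0<u_1<u_2<1$ and sum (16) over $u_1k\le m\le u_2k$:
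$$\int_0^1J(v)\,\mathbb P\big[u_1k\le1+\mathrm{Bin}(k-2,v)\le u_2k\big]\,dv\lesssim\frac1{k-1}\sum_{u_1k\le m\le u_2k}G(m/k).$$
As $k\to\infty$, the probability tends to 1 for $u_1<v<u_2$. Fatou's lemma gives $\int_{u_1}^{u_2}J\lesssim\int_{u_1}^{u_2}G$, with a constant independent of the interval. Therefore $J\lesssim G$ almost everywhere. This proves (3) at $\mathcal D$-almost every point, and hence at almost every point where $f>0$. Elsewhere (3) is trivial.

**Statement 3 implies statement 2.** Lemma 4.4 applies with $\alpha=2$ and $\psi(p)=Cp\sqrt{\log(e/p)}$, and then $S^+_{m,k}\lesssim V_{m,k}$. For $m\le k/2$, take $z=\sqrt{k/m}$ in the first bound of (17). For $m>k/2$, take $z=1+\sqrt{C\log(k/n)}$ in the second. In both cases (2) gives $P_{m,k}\lesssim V_{m,k}$. Lemma 4.4 with $c=1$ now proves statement 2.

**Statement 2 implies statement 1** by the definition of the price.

Finally, (3) shows that $\bar F^{-1/2}$ and $\sqrt{\log(e/F)}$ are Lipschitz where they are finite. They are therefore finite everywhere and grow at most linearly. Together with (2), this gives both tail estimates. ∎

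### D.2 Proof of Lemma 4.5

**Penalty.** The upper bounds follow from (17), with $z=(k/m)^{1/\alpha}$ in the first bound and $z=0$ in the second.

For the lower bounds, note that for every fixed $Q>0$,
$$\inf_{j\ge2}\ \mathbb P\Big[\max_{2\le i\le j}r_i-r_1>Qj^{1/\alpha}\Big]>0.\tag{19}$$
Indeed, it suffices that $r_1\le2$ and that some other perturbation exceeds $2+Qj^{1/\alpha}$. Hence $P_{1,j}\gtrsim j^{1/\alpha}$.

If $m\le k/2$, form $m$ disjoint groups of size $\lfloor k/m\rfloor$, each containing exactly one element of $a^*$. This gives $P_{m,k}\ge mP_{1,\lfloor k/m\rfloor}$. If $m>k/2$, pair each element outside $a^*$ with a distinct element of $a^*$. This gives $P_{m,k}\ge nP_{1,2}$.

**Pareto stability.** Here $J(v)=\alpha v^{1+1/\alpha}$, and we take $\psi\equiv\alpha$. Jensen's inequality in (16) gives $\kappa_{m,k}\ge\alpha(m/k)^{1+1/\alpha}$. Thus $S_{m,k}\ge\alpha m^{1/\alpha}k^{1-1/\alpha}$, which has the required order in both cases.

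**Fréchet stability.** Here $J(v)=\alpha(1-v)\log^{1+1/\alpha}\frac1{1-v}\lesssim v^{1+1/\alpha}$. We take $\psi(p)=\alpha p\log^{1+1/\alpha}(e^2/p)$, which is concave and nondecreasing on $[0,1]$.

Weighting $\mathrm{Beta}(m,n)$ by $1-v$ gives total mass $n/k$ and the distribution $\mathrm{Beta}(m,n+1)$, whose mean is $m/(k+1)$. Jensen's inequality then gives
$$S_{m,k}\ge\alpha\,\frac{kn}{m}\,\log^{1+1/\alpha}\frac{k+1}{n+1}.$$
The logarithm is at least $m/(k+1)$, and also at least $\frac12\log(k/n)$. These two bounds cover the two cases. ∎

### D.3 Proof of Theorem 3.3

Theorem 3.1, together with Lemmas 4.4 and 4.5 at the best value of $c$, gives
$$\pi(\mathcal D,\mathcal M)^2\asymp\frac{P(\mathcal M)}{V(\mathcal M)}\cdot\frac{S^+(\mathcal M)}{V(\mathcal M)}.\tag{20}$$
We may assume that $d$ is large. In the examples below, $k=\lfloor d/3\rfloor$.

**Fréchet.** Each ratio in (20) is at most its largest value on a single block. By the table,
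$$P/V\lesssim\max\{1,d^{1/\alpha-1/2}\},\qquad S^+/V\lesssim\max\{d^{1/2-1/\alpha},(\log d)^{1/2+1/\alpha}\}.$$
This proves the upper bounds.

For $\alpha>2$, take $U_{1,k}$ and $\lceil\sqrt k\rceil$ copies of $U_{1,2}$. Then $V\asymp\sqrt k$, $P\gtrsim\sqrt k$ and $S^+\gtrsim k^{1-1/\alpha}$.

For $\alpha\le2$, take $U_{1,k}\oplus U_{k-n,k}$ with $n=\lceil\sqrt{k/\log k}\rceil$. Then $V\asymp\sqrt k$, $P\gtrsim k^{1/\alpha}$ and $S^+\gtrsim\sqrt k(\log k)^{1/2+1/\alpha}$. In both cases (20) matches the upper bound.

**Pareto.** Every block satisfies $P_b\lesssim V_b^{2/\beta}$, $S_b^+\lesssim k_b$ and $V_b^2\ge\log k_b$. Suppose that $\mathcal M$ has $d'\le d$ base-arms. Since $k_b\ge2$, we have $V^2\ge\sum_b\log k_b\ge\log d'$. Since $2/\beta\ge1$, we also have $P\lesssim V^{2/\beta}$. Therefore
$$\pi(\mathcal P_\alpha,\mathcal M)^2\lesssim d'\,V^{2/\beta-2}\le d'(\log d')^{1/\beta-1}\lesssim d(\log d)^{1/\beta-1}.$$

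For the lower bound, take the direct sum of $U_{k-1,k}$, $U_{1,\lceil\log k\rceil}$ and $\lceil\sqrt{\log k}\rceil$ copies of $U_{1,2}$. It has $V\asymp\sqrt{\log k}$, $P\gtrsim(\log k)^{1/\beta}$ and $S^+\gtrsim k$. ∎

## Appendix E. Regret Bound for Constant Losses

**Proof of Theorem 3.4.** We show that on any block $U_{1,k}$, the constant loss $\mathbf 1-\Delta e_1$ with
$$\Delta=\big(k^{1/\alpha}/c+ck^{1-1/\alpha}\big)/\sqrt T$$
causes regret $\gtrsim\Delta T$ for large $T$. Adding over the blocks of $\mathcal M$ then gives
$$\frac{\mathcal R(T)}{\sqrt T}\gtrsim\frac{k^{1/\alpha}+\sqrt k}c+c\big(k^{1-1/\alpha}+\sqrt k\big)\gtrsim k^{\frac12+\frac{|\alpha-2|}{4\alpha}}.$$
This proves the theorem, because $V(\mathcal M)\asymp\sqrt k$.

Let $X_t=\hat L_{t,2}-\hat L_{t,1}$, so that $\mathbb EX_t=(t-1)\Delta$. With $a^*=e_1$, we have $\Psi_t(\hat L_t)\ge(-X_t)_+$. The regret is nonnegative, so (11) and (15) give
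$$\mathbb E|X_t|\le C_3\Delta T\qquad(t\le T+1),\tag{21}$$
where $C_3$ depends only on $\mathcal D$. Let $b=Qk^{1/\alpha}/\eta_T$. We claim that, for a large constant $Q$ depending only on $\mathcal D$ and all large $T$,
$$\sum_{t\le T}\mathbb P[X_t>b]\le T/4.\tag{22}$$

If $k^{1/\alpha}/c\ge ck^{1-1/\alpha}$, then $b\ge Q\Delta T/2$, and (22) follows from (21) and Markov's inequality.

Otherwise $\eta_Tk^{1-1/\alpha}\ge\Delta/2$. Define $\gamma(x)=(b/\max\{x,b\})^{\alpha-1}$ and $H(x)=\int_0^x\gamma$. The function $H$ is concave and $|H(x)|\le|x|$. Given the past, let $N$ have density $w_{t,2}\mathbb P[M_{t,2}>s]$ for $s\ge0$. Only one arm of the block is selected in each round, so
$$\mathbb E_t[H(X_{t+1})-H(X_t)]\le-(1-\Delta)\gamma(X_t)+\mathbb E_t\gamma(X_t+N)\le\Delta-\mathbb E_t[\gamma(X_t)-\gamma(X_t+N)].\tag{23}$$
The last expectation is always nonnegative.

Suppose that $b<X_t\le8C_3\Delta T$. The density of $N$ is at most $w_{t,2}\le(\eta_TX_t)^{-\alpha}$. Hence $N\ge(\eta_TX_t)^\alpha/2$ with probability at least $1/2$. This threshold is bounded independently of $T$, so it is at most $X_t$ for large $T$. Since $|\gamma'|\gtrsim b^{\alpha-1}X_t^{-\alpha}$ on $[X_t,2X_t]$, we obtain
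$$\mathbb E_t[\gamma(X_t)-\gamma(X_t+N)]\gtrsim\eta_T^\alpha b^{\alpha-1}\gtrsim Q^{\alpha-1}\Delta.$$
Summing (23) and using $\mathbb EH(X_{T+1})\ge-C_3\Delta T$ gives
$$\sum_{t\le T}\mathbb P[b<X_t\le8C_3\Delta T]\lesssim Q^{1-\alpha}T.$$
By (21), $\mathbb P[X_t>8C_3\Delta T]\le1/8$. This proves (22).

For $t>T/2$ we have $\eta_tb\le2Qk^{1/\alpha}$. Arms $2,\dots,k$ are exchangeable, so (6) and (19) give
$$\mathbb E[1-w_{t,1}]\ge\mathbb P[X_t\le b]\,\rho(2Qk^{1/\alpha})\gtrsim\mathbb P[X_t\le b].$$
By (22), the last probabilities sum to at least $T/4$ over $T/2<t\le T$. The regret of the block is therefore $\gtrsim\Delta T$. ∎
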